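# Auctions with Budget Constraints and Bids of Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction with budget constraints, each bidder pays the sum of her bids for the items she receives, up to her budget. Andelman and Mansour approximated the optimal revenue within $\frac{e}{e-1}$, and the best published ratio is $\frac43-c$ for a small constant $c>0$. We present a deterministic polynomial time algorithm for the case where the positive bids of each bidder are within a factor $R$ of one another. Budgets and bundle sizes are unrestricted. For every fixed $\epsilon>0$ its approximation ratio is at most $\frac{4+2\ln R}{4+\ln R}+\epsilon$. This is $1.148$ for $R=2$, and is below $\frac43$ for $R<e^2$ and small $\epsilon$. For arbitrary bids we obtain ratios of $\frac87+\epsilon$ and $\frac{23}{19}+\epsilon$ when some optimal allocation gives each bidder at most two or three items, respectively. For $R=2$, and for bundles of two items, these ratios are smaller than the integrality ratio of the configuration LP on the same class of auctions. We do not improve the ratio for unrestricted auctions.

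## 1 Introduction

A buyer who values items separately may still be unable to pay for all the items she wants. Auctions with budget constraints model this situation. Bidder $i$ has a budget $d_i$ and a bid $b_{ij}$ for each item $j$, and she pays $\min(d_i,\sum_{j\in A}b_{ij})$ for a bundle $A$. The auctioneer seeks an allocation of maximum revenue.

Lehmann, Lehmann and Nisan [12] proved that this problem is NP-hard and gave a 2-approximation. Garg, Kumar and Pandit [7] obtained a ratio of $\frac{1+\sqrt5}{2}$. Andelman and Mansour [2] reached $\frac e{e-1}\approx1.582$ by rounding the natural linear program. They also showed that the integrality ratio of this program is at least $\frac43$.

Azar et al. [4] lowered the ratio to $\frac32$, and Srinivasan [15] and Chakrabarty and Goel [5] lowered it to $\frac43$. When every bid is at most a $\beta$ fraction of the budget, the ratio improves to $\frac4{4-\beta}$ [5, 15]. The stronger configuration LP gives $\frac43-c$ for a small constant $c>0$, as shown by Kalaitzis et al. [9] in special cases and by Kalaitzis [8] in general. A ratio below $\frac{16}{15}$ is NP-hard to achieve [5], and so is a ratio below $\frac{243}{227}$ under the Unique Games Conjecture [16].

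Both linear programs have gaps on very simple auctions. The $\frac43$ example of [2] uses only the positive bids 1 and 2. With the same two bids, the configuration LP has an integrality ratio of at least $\frac65$ (see Section 4.4).

In this paper we go below these gaps by comparing our allocation directly with an integral optimum. We obtain the following ratios in deterministic polynomial time, each up to an additive $\epsilon$.

| Assumption | Ratio | Examples |
|---|---|---|
| Each bidder's positive bids are within a factor $R$ | $\frac{4+2\ln R}{4+\ln R}$ | $1.148,\ 1.216,\ 1.258$ for $R=2,3,4$ |
| In addition, each bidder uses at most two positive values | $\frac{4R}{3R+1}$ | $\frac87,\ \frac65,\ \frac{16}{13}$ for $R=2,3,4$ |
| Bids are arbitrary, and some optimal allocation has bundles of at most $r$ items | $\frac{2h_r}{h_r+1}$ | $\frac87,\ \frac{23}{19},\ \frac{352}{281}$ for $r=2,3,4$ |

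Here $h_r=1+\frac13+\dots+\frac1{2r-1}$. The first two assumptions place no restriction on the budgets or on the relation between the bids of different bidders. In particular, a single bid may equal the whole budget, in which case the bound for small bids gives only $\frac43$. All three results follow from one theorem, which applies to every auction and gives a separate coefficient to each bidder.

Our algorithm is a local search on a potential that differs from the revenue. Such non-oblivious search was introduced in [1, 10], and was applied to submodular maximization by Filmus and Ward [6]. We follow Lee, Sviridenko and Vondrák [11] in cutting alternating paths into short pieces and bounding their effect by a union and an intersection. Pairing items by rank is related to the buckets of Shmoys and Tardos [14].

Our contribution is the potential and its analysis. The potential rewards a bundle for resembling a set of equal bids that exhausts the budget. The right size of these bids depends on the unknown optimum, so each bidder learns it by multiplicative weights [3] over repeated searches.

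We leave open the case of bidders who have both widely spread bids and large optimal bundles. The first ratio above is below $\frac43$ only for $R<e^2$, and the third only for $r\le7$. For larger parameters the algorithm of [8] has the better guarantee.

Section 2 defines the model. Section 3 proves two inequalities about a single bidder. Section 4 presents the algorithm, derives the three ratios, and compares them with the linear programs.

## 2 Model and Notation

There are $n$ bidders and $k$ items, and all bids and budgets are non negative rationals. For a bundle $A$, let $b_i(A)=\sum_{j\in A}b_{ij}$ and $v_i(A)=\min(d_i,b_i(A))$. An allocation $S=(S_1,\dots,S_n)$ consists of disjoint bundles, and may leave items unsold. Its revenue is $\mathrm{Rev}(S)=\sum_iv_i(S_i)$, and $\mathrm{OPT}$ is the maximum revenue.

We assume that $b_{ij}\le d_i$. Truncating the bids at the budget changes no payment and preserves each of the assumptions above. We also discard bidders with no positive bid. The largest bid $b_{\max}$ then satisfies $b_{\max}\le\mathrm{OPT}\le kb_{\max}$.

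The algorithm receives, for each bidder, a nonempty set $L_i\subset(0,d_i]$ of at most $k$ rational *levels*.

**Definition 1.** *The set $L_i$ represents a bundle $A$ if at least one of the following holds:*

1. *$L_i$ contains every positive bid of bidder $i$ for an item of $A$.*
2. *$L_i$ contains $d_i/l$ for every integer $1\le l\le|A|$.*

A set that represents $A$ also represents every subset of $A$. The set of all positive bids of a bidder represents every bundle.

**Definition 2.** *For a set $L$ of levels $s_1<\dots<s_m$, let*
$$\mu(L)=1+\sum_{t=2}^m\frac{s_t-s_{t-1}}{s_t+s_{t-1}}.$$
*For two levels $s,s'$, let $M_{ss'}=\min(s,s')/\max(s,s')$.*

## 3 Bundles of a Single Bidder

In this section we fix a bidder and omit the index $i$.

Let $a_1\ge a_2\ge\dots\ge a_k$ be her bids for the items of a bundle $A$, padded with zeros. The *diagram* of $A$ is the union of the columns $(h-1,h]\times(0,a_h]$. Its area is $b(A)$. For a level $s$, let $Q_s$ be the rectangle $(0,d/s]\times(0,s]$, whose area is $d$. Note that $Q_s\cap Q_{s'}$ has area $dM_{ss'}$.

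The *score* $c_s(A)$ is the fraction of $Q_s$ covered by the diagram of $A$. Explicitly,
$$c_s(A)=\frac1d\sum_{h=1}^k w_h(s)\min(a_h,s),\tag{1}$$
where $w_h(s)\in[0,1]$ is the length of $(h-1,h]\cap(0,d/s]$. We have $0\le d\,c_s(A)\le v(A)$. For a probability vector $y$ on $L$, we write $c_y(A)=\sum_sy_sc_s(A)$.

The weights $w_h(s)$ are non increasing in $h$, so the rearrangement inequality gives the following.

**Observation 1.** *If the bids $a_1,\dots,a_k$ are listed in any other order, the right hand side of (1) is at most $c_s(A)$.*

For two bundles $S$ and $O$, let $U(S,O)$ and $I(S,O)$ be the areas of the union and of the intersection of their diagrams. The next lemma bounds these areas in terms of scores.

**Lemma 1.** *Suppose that $L$ represents $O$. There are numbers $\alpha_s\ge0$, $s\in L$, with $d\sum_s\alpha_s=v(O)$, such that for every bundle $S$ and every probability vector $y$ on $L$,*
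$$\min(d,U(S,O))+\min(d,I(S,O))+d\,c_y(O)-d\,c_y(S)\ \ge\ d\sum_{s\in L}\alpha_s\bigl(1+(My)_s+c_s(S)-c_y(S)\bigr).$$

*Proof.* We describe diagrams and rectangles by functions on $(0,\infty)$, writing $f_A$ for a bundle and $f_s$ for $Q_s$. The description depends on which condition of Definition 1 holds.

1. Under the first condition we use row lengths. Let $f_A(t)$ be the number of items of $A$ with bid at least $t$, and let $f_s=\frac ds\mathbf 1_{(0,s]}$. Then $f_O=\sum_j\frac{b_j}{d}f_{b_j}$, where the sum is over the items of $O$ with a positive bid.
2. Under the second condition we use column heights. Let $f_A$ equal $a_h$ on $(h-1,h]$ and zero beyond $k$, and let $f_s=s\mathbf 1_{(0,d/s]}$. If $o_1\ge o_2\ge\dots$ are the bids for $O$, padded with zeros, then $f_O=\sum_{l=1}^{|O|}\frac{l(o_l-o_{l+1})}{d}f_{d/l}$.

In both cases the area of a region is the integral of its function, and the area of an intersection is the integral of the minimum. Also, $f_O=\sum_{s\in L}\gamma_sf_s$ with $\gamma_s\ge0$, and integrating gives $d\sum_s\gamma_s=b(O)$.

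Let $\alpha_s=\gamma_s\,d/\max(d,b(O))$, and let $\ell=\sum_s\alpha_s=v(O)/d\le1$. Define
$$g=\sum_s\alpha_sf_s,\qquad \hat g=g+(1-\ell)\sum_sy_sf_s .$$
Then $g\le f_O$, $\int g=v(O)$ and $\int\hat g=d$.

The function $g$ is a convex combination of the $f_s$ and the zero function. Since the minimum is concave, every level $s'$ satisfies
$$d\,c_{s'}(O)\ge\int\min(g,f_{s'})\ge\sum_s\alpha_s\int\min(f_s,f_{s'})=d\sum_s\alpha_sM_{ss'} .$$
Averaging over $s'$ with the weights $y$ gives
$$d\,c_y(O)\ge d\sum_s\alpha_s(My)_s.\tag{2}$$
Similarly, $\hat g$ is a convex combination of the $f_s$, so $J=\int\min(f_S,\hat g)$ satisfies
$$J\ge d\sum_s\alpha_sc_s(S)+(1-\ell)\,d\,c_y(S).\tag{3}$$

Write $U=U(S,O)$ and $I=I(S,O)$. We claim that
$$\min(d,U)+\min(d,I)\ge v(O)+J.\tag{4}$$

1. If $U\le d$, the left hand side is $U+I=b(O)+b(S)$. The claim follows from $b(O)\ge v(O)$ and $b(S)\ge J$.
2. If $U>d$, the first term is $d$. Since $g\le f_O$ and $\int g\le d$, the second term is at least
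$$\int\min(f_S,g)\ge J-\int(\hat g-g)=J-d+v(O).$$

Now add (2) and (4), substitute (3), and subtract $d\,c_y(S)$. As $v(O)=d\ell$ and $\ell=\sum_s\alpha_s$, the result is the stated inequality. □

The quantity $\mu(L)$ is known as the magnitude of the metric space $\{\ln s:s\in L\}$. The next inequality is a case of a known characterization of magnitude [13], and we include a direct proof.

**Lemma 2.** *Every probability vector $y$ on $L$ satisfies $y^{\mathsf T}My\ge1/\mu(L)$.*

*Proof.* Let $s_1<\dots<s_m$ be the levels, let $s_0=0$, and let $z_t=\sum_{h\ge t}y_{s_h}/s_h$. Since $M_{ss'}=\min(s,s')^2/(ss')$, telescoping gives
$$y^{\mathsf T}My=\sum_{t=1}^m(s_t^2-s_{t-1}^2)z_t^2,\qquad \sum_{t=1}^m(s_t-s_{t-1})z_t=1 .$$
By the Cauchy–Schwarz inequality,
$$1\le y^{\mathsf T}My\cdot\sum_{t=1}^m\frac{(s_t-s_{t-1})^2}{s_t^2-s_{t-1}^2}=y^{\mathsf T}My\cdot\mu(L).\qquad□$$

## 4 Approximate Allocations

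In this section we analyze the algorithm for arbitrary level sets, and then choose level sets for each class of auctions.

### 4.1 Arbitrary Levels

We write $c_{i,s}$ for the scores of bidder $i$, and $M_i$ for her matrix from Definition 2. Given probability vectors $y=(y_1,\dots,y_n)$ on the level sets, the *potential* of an allocation is
$$\Phi_y(S)=\sum_{i=1}^n\bigl(v_i(S_i)+d_i\,c_{i,y_i}(S_i)\bigr).$$

Fix $0<\epsilon<1$, and let $q=\lceil5/\epsilon\rceil$ and $T=q^2k$. A *move* changes the owners of at most $6q$ items, where we regard unsold items as owned by the auctioneer.

**Algorithm Adaptive Local Search (ALS)**

1. Set $W_{i,s}=1$ for every bidder $i$ and every $s\in L_i$.
2. Repeat $T$ times:
   - (a) Set $y_{i,s}=W_{i,s}/\sum_{s'}W_{i,s'}$.
   - (b) Compute $S=\mathrm{SEARCH}(y)$.
   - (c) Let $G_{i,s}=(M_iy_i)_s+c_{i,s}(S_i)$, which lies in $[0,2]$. Round it down to a multiple $\hat G_{i,s}$ of $1/q$.
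   - (d) Multiply each $W_{i,s}$ by $1-\hat G_{i,s}/(2q)$.
3. Return the allocation of highest revenue among those computed in step 2(b).

**Process SEARCH($y$)**

1. Start with the empty allocation.
2. While some move increases $\Phi_y$ by more than $\frac{b_{\max}}{qnk}$, perform such a move.
3. Return the current allocation.

**Theorem 1.** *For every fixed $\epsilon$, Algorithm* ALS *runs in polynomial time. Let $O$ be any allocation such that $L_i$ represents $O_i$ for all $i$. Then the revenue of* ALS *is at least*
$$\sum_{i=1}^n\frac12\left(1+\frac1{\mu(L_i)}\right)v_i(O_i)-\epsilon\cdot\mathrm{OPT}.$$

We first analyze a single search.

**Lemma 3.** *Let $S=\mathrm{SEARCH}(y)$, and let $O$ be an allocation with $b_i(O_i)\le2v_i(O_i)$ for all $i$. Let $U_i$ and $I_i$ be the areas of the union and the intersection of the diagrams of $S_i$ and $O_i$. Then*
$$\sum_i\Bigl(\min(d_i,U_i)+\min(d_i,I_i)+d_ic_{i,y_i}(O_i)-d_ic_{i,y_i}(S_i)\Bigr)\le2\,\mathrm{Rev}(S)+\frac5q\mathrm{OPT}.$$

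*Proof.* We split the difference between $S$ and $O$ into moves, and add up their effects on the potential.

Give each bidder $k$ *slots*. The *current item* of slot $(i,h)$ is the item of $S_i$ with the $h$-th largest bid of $i$. Its *target item* is the item of $O_i$ with the $h$-th largest bid. Ties are broken arbitrarily, and either item may be absent. Let $a_{ih}$ and $o_{ih}$ be the two bids, with zero for an absent item. Then
$$U_i=\sum_h\max(a_{ih},o_{ih}),\qquad I_i=\sum_h\min(a_{ih},o_{ih}).$$

Draw an arc from slot $\sigma$ to slot $\tau$ if the target item of $\sigma$ is the current item of $\tau$. The weight of the arc is the target bid of $\sigma$. All in-degrees and out-degrees are at most one, so the components are paths and cycles, including isolated slots and loops.

In each component, divide the arcs into blocks of $q$ consecutive arcs, leaving fewer than $q$ arcs at the end. From each block delete an arc of smallest weight, and discard the target item of its tail. Let $o'_{ih}$ be the resulting target bids, kept in their original slots, and let $\Delta_i=\sum_h(o_{ih}-o'_{ih})$. Distinct arcs have distinct tails, so
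$$\sum_i\Delta_i\le\frac1q\sum_ib_i(O_i)\le\frac2q\mathrm{OPT}.\tag{5}$$
Every component of the remaining graph has at most $3q$ slots.

For such a component $C$, obtain $S^C$ from $S$ by letting every slot of $C$ release its current item and take its remaining target item, if any. An item that is taken was either unsold or released by a slot of $C$. Hence $S^C$ is an allocation, and it differs from $S$ by one move. There are at most $nk$ components, so the stopping rule gives
$$\sum_C\bigl(\Phi_y(S^C)-\Phi_y(S)\bigr)\le\frac{b_{\max}}q\le\frac1q\mathrm{OPT}.\tag{6}$$

We now fix a bidder $i$ and bound her contribution to (6) from below.

*Scores.* By Observation 1, evaluating (1) in the order of the slots gives a lower bound on the score of $S_i^C$. For $S_i$ this evaluation is exact. Each slot lies in exactly one component, so every level $s$ satisfies
$$\sum_C d_i\bigl(c_{i,s}(S^C_i)-c_{i,s}(S_i)\bigr)\ge\sum_hw_h(s)\bigl(\min(o'_{ih},s)-\min(a_{ih},s)\bigr)\ge d_ic_{i,s}(O_i)-d_ic_{i,s}(S_i)-\Delta_i.\tag{7}$$

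*Payments.* Let $\varphi(x)=\min(d_i,x)$ and $B=b_i(S_i)$. For each component let
$$\delta_C=\sum_{h:(i,h)\in C}(o'_{ih}-a_{ih}),$$
so that $v_i(S_i^C)=\varphi(B+\delta_C)$. Let $P$ be the sum of the positive $\delta_C$, and let $-N$ be the sum of the negative ones.

Since $\varphi$ is concave, any $\delta,\delta'$ of the same sign satisfy
$$\varphi(B+\delta)+\varphi(B+\delta')\ge\varphi(B)+\varphi(B+\delta+\delta').$$
Applying this repeatedly to the positive terms, and then to the negative terms, we get
$$\sum_C\bigl(\varphi(B+\delta_C)-\varphi(B)\bigr)\ge\varphi(B+P)+\varphi(B-N)-2\varphi(B).$$

Let $U'=\sum_h\max(a_{ih},o'_{ih})$ and $I'=\sum_h\min(a_{ih},o'_{ih})$. We have
$$I'\le B-N\le B+P\le U',\qquad (B+P)+(B-N)=U'+I'.$$
Concavity therefore gives $\varphi(B+P)+\varphi(B-N)\ge\varphi(U')+\varphi(I')$.

Finally, $U_i-U'$ and $I_i-I'$ are non negative and add up to $\Delta_i$, and $\varphi$ has slope at most one. Therefore
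$$\sum_C\bigl(v_i(S_i^C)-v_i(S_i)\bigr)\ge\varphi(U_i)+\varphi(I_i)-2v_i(S_i)-\Delta_i.\tag{8}$$

Average (7) with the weights $y_i$, add (8), and sum over the bidders. The lemma follows from (5) and (6). □

We also use the standard bound for multiplicative weights [3, Theorem 2.1]. Suppose that $m$ weights start at one. In round $t$, weight $s$ is multiplied by $1-\eta x^t_s$, where $0<\eta\le\frac12$. The costs $x^t_s\in[0,1]$ may depend on the normalized weights $y^t$ at the start of that round. Then every $s$ satisfies
$$\frac1T\sum_{t=1}^Ty^t\cdot x^t\le\frac1T\sum_{t=1}^Tx^t_s+\eta+\frac{\ln m}{\eta T}.\tag{9}$$

*Proof of Theorem 1.* The potential lies between $0$ and $2kb_{\max}$, so each search performs at most $2qnk^2$ moves. A move is found by trying $(k(n+1))^{O(q)}$ possibilities. Each weight is a product of at most $T$ fractions with denominator $2q^2$, so all numbers have polynomial length. This proves the claim about the running time.

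Remove items from the bundles of $O$ as long as no payment decreases. The bundles remain represented. Since each bid is at most the budget, they now satisfy $b_i(O_i)\le2v_i(O_i)$. Let $\alpha_{i,s}$ be the numbers that Lemma 1 gives for $O_i$. They are the same in all rounds.

We mark the values of round $t$ with a superscript, and write $z_i^t=c_{i,y_i^t}(S_i^t)$. By Lemmas 1 and 3,
$$2\,\mathrm{Rev}(S^t)\ge\sum_id_i\sum_{s\in L_i}\alpha_{i,s}\bigl(1+G^t_{i,s}-z_i^t\bigr)-\frac5q\mathrm{OPT}.\tag{10}$$
By the definition of $G$ and Lemma 2,
$$y_i^t\cdot G_i^t=(y_i^t)^{\mathsf T}M_iy_i^t+z_i^t\ge\frac1{\mu(L_i)}+z_i^t.\tag{11}$$

Apply (9) to bidder $i$ with $x^t=\hat G_i^t/2$ and $\eta=1/q$. Since $|L_i|\le k$ and $T=q^2k$, the last two terms of (9) add up to at most $2/q$. Rounding changes each $G_{i,s}^t$ by at most $1/q$, and only downwards. Hence every $s\in L_i$ satisfies
$$\frac1T\sum_tG^t_{i,s}\ge\frac1T\sum_ty_i^t\cdot G_i^t-\frac5q .$$
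Together with (11), this gives
$$\frac1T\sum_t\bigl(G^t_{i,s}-z_i^t\bigr)\ge\frac1{\mu(L_i)}-\frac5q .$$

Averaging (10) over the rounds, and using $d_i\sum_s\alpha_{i,s}=v_i(O_i)$, we obtain
$$\frac2T\sum_t\mathrm{Rev}(S^t)\ge\sum_i\left(1+\frac1{\mu(L_i)}\right)v_i(O_i)-\frac{10}q\mathrm{OPT}.$$
The best round is at least as good as the average, and $5/q\le\epsilon$. □

Running the algorithm with a sufficiently small accuracy parameter gives the following.

**Corollary 1.** *Suppose that the level sets represent the bundles of some optimal allocation, and that $\mu(L_i)\le\mu$ for all $i$. For every fixed $\epsilon>0$, a ratio of $\frac{2\mu}{\mu+1}+\epsilon$ is achieved in deterministic polynomial time.*

### 4.2 Bids of Bounded Spread

The *spread* of a bidder is the ratio of her largest bid to her smallest positive bid.

**Theorem 2.** *Suppose that every bidder has spread at most $R$. For every fixed $\epsilon>0$, the optimal revenue can be approximated in deterministic polynomial time within*
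$$\frac{4+2\ln R}{4+\ln R}+\epsilon .$$
*If, in addition, each bidder uses at most two distinct positive bids, the ratio is at most $\frac{4R}{3R+1}+\epsilon$. The degree of the polynomial does not depend on $R$.*

*Proof.* Let $L_i$ be the set of positive bids of bidder $i$, which represents every bundle. Consecutive levels $s<s'$ satisfy
$$\frac{s'-s}{s'+s}=\tanh\left(\frac12\ln\frac{s'}s\right)\le\frac12\ln\frac{s'}s .$$
Summing over the levels gives $\mu(L_i)\le1+\frac12\ln R$.

If there are at most two levels, then $\mu(L_i)\le1+\frac{R-1}{R+1}=\frac{2R}{R+1}$. Both claims now follow from Corollary 1. □

### 4.3 Bundles of Bounded Size

We now drop all assumptions on the spread. Recall that $h_r=1+\frac13+\dots+\frac1{2r-1}$.

**Theorem 3.** *Let $r\le k$ be given, and let $\mathrm{OPT}_r$ be the highest revenue of an allocation that gives each bidder at most $r$ items. For every fixed $\epsilon>0$, an allocation whose revenue is within a factor $\frac{2h_r}{h_r+1}+\epsilon$ of $\mathrm{OPT}_r$ can be found in deterministic polynomial time. This allocation may contain bundles of more than $r$ items.*

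*Proof.* Let $L_i=\{d_i,d_i/2,\dots,d_i/r\}$, which represents every bundle of at most $r$ items. The consecutive levels $d_i/(l+1)$ and $d_i/l$ contribute $\frac1{2l+1}$ to $\mu(L_i)$, so $\mu(L_i)=h_r$.

Let $O$ attain $\mathrm{OPT}_r$. In the proofs of Lemma 3 and Theorem 1, $\mathrm{OPT}$ enters the error terms only as an upper bound on $\mathrm{Rev}(O)$ and $b_{\max}$. Both are at most $\mathrm{OPT}_r$. The revenue of ALS is therefore at least
$$\left(\frac{h_r+1}{2h_r}-\epsilon\right)\mathrm{OPT}_r,$$
and rescaling $\epsilon$ proves the claim. □

Theorem 3 gives an ordinary approximation ratio whenever $\mathrm{OPT}_r=\mathrm{OPT}$. This holds, for example, if each bidder has at most $r$ positive bids. It also holds if every positive bid is at least a $1/r$ fraction of the budget.

**Corollary 2.** *If every positive bid is at least half of the bidder's budget, then for every fixed $\epsilon>0$ there is a deterministic polynomial time $(\frac87+\epsilon)$-approximation.*

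### 4.4 Local Search Versus Linear Programming

The configuration LP chooses a distribution over bundles for each bidder. It maximizes the expected total payment, subject to each item being used with total probability at most one. An integrality ratio of at least $\frac65$ was shown in [5], and was raised to $\frac{1+\sqrt2}2$ in [9]. We recall a small known example of this kind, to verify that the gap occurs under our assumptions.

**Observation 2.** *The configuration LP has an integrality ratio of at least $\frac65$, even if all positive bids are 1 or 2 and each of them is at least half of the bidder's budget.*

*Proof.* The items are $z,x_1,y_1,x_2,y_2$, and there are two bidders for each $t=1,2$. Bidder $A_t$ has budget 2, bids 2 for $z$, and bids 1 for each of $x_t$ and $y_t$. Bidder $B_t$ has budget 1 and bids 1 for each of $x_t$ and $y_t$. All other bids are zero.

Let $A_t$ choose $\{z\}$ or $\{x_t,y_t\}$, and let $B_t$ choose $\{x_t\}$ or $\{y_t\}$, each with probability $\frac12$. This solution is feasible and has value 6.

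In an integral allocation, some $A_t$ does not receive $z$. Then $A_t$ and $B_t$ together pay at most 2, and the other two bidders pay at most 3. The revenue is therefore at most 5. □

On this class, no algorithm can guarantee more than $\frac56$ of the value of the configuration LP. By Corollary 2, Algorithm ALS obtains $\frac78-\epsilon$ of the optimal revenue.
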